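# Optimal damping of clinical uncertainty by order-preserving therapies in a Fokker–Planck model of tumour growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a therapy common to all patients can reduce the variability of the long-run mean tumour volume. The setting is the Fokker–Planck model of Gompertz or von Bertalanffy growth, with one uncertain parameter entering the growth rate additively. We allow every protocol with bounded second moments under which extra growth never results in a smaller tumour. This class includes time-dependent feedbacks, monotone pulses and certain rules with memory. Among such protocols that only remove tumour mass, containment at a constant threshold is exactly optimal, provided the threshold lies an explicit margin below the untreated equilibria. At a given cohort mean it minimises every convex measure of dispersion, for any compactly supported law of the parameter. The resulting floor cannot be lowered by any dose. For protocols of the class that may also add mass and that keep the tumour near a target, we bound the residual variability from below in terms of the $L^1$ or $L^2$ cost, with asymptotically sharp constants.

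**Contents.** 1 Introduction · 2 Controlled growth dynamics with clinical uncertainties · 3 Optimal damping by cytotoxic protocols · 4 The cost of damping by two-sided protocols · Conclusions

## 1 Introduction

Tumours of the same type grow differently in different patients, and the relevant parameters are rarely known when treatment is chosen. A natural goal is therefore a protocol whose outcome depends on them as little as possible.

Preziosi, Toscani and Zanella [15] introduced a kinetic description of tumour volumes in which therapy acts as an instantaneous feedback. Medaglia et al. [13] added uncertain parameters $z$ to this model. They bounded the distance of the equilibrium mean volume $m^\infty(z)$ from a target $x_d$ by a multiple of the control penalisation $\kappa$, so that $\mathrm{Var}_z(m^\infty)\to0$ as $\kappa\to0$. Similar damping had been found in traffic models [17].

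These results concern particular controls, and they do not say what the best protocol can achieve. Moreover, the controls of [13] push towards $x_d$ from both sides, so they enlarge tumours that are smaller than the target. A cytotoxic treatment cannot do this.

In this work we solve the optimisation problem when a scalar $z$ enters the growth rate $\Phi(x,z)$ additively. We optimise over all *order-preserving* protocols with bounded second moments. The main result, Theorem 3.6, concerns those that only kill. It compares them with *containment*, which treats just enough to keep the volume below a threshold $b$. If $b$ satisfies the explicit margin condition (H) below and the cohort means agree, then the equilibrium mean $m_b(z)$ under containment satisfies
$$
\mathrm{Var}_z(m^\infty)\ \ge\ \mathrm{Var}_z(m_b)+\mathbb E_z\big[(m^\infty-m_b)^2\big].
$$
No restriction is placed on the dose. For small noise intensity $\sigma$, the least standard deviation at cohort mean $x_d$ is asymptotic to $\frac12\sigma^2x_d\,\mathrm{sd}_z(1/\Phi(x_d,z))$. Within this class, the complete damping of [13] therefore requires the ability to add tumour mass.

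When mass may be added, Theorem 4.1 gives the price of damping for the two costs considered in [13]. For order-preserving protocols that concentrate at $x_d$ and have $L^p$ cost $C_p\to\infty$, the best standard deviation is asymptotic to $\gamma_p\sigma^2x_d^3C_p^{-2}\,\mathrm{sd}(z)$, with $\gamma_1=1/6$ and $\gamma_2=4/9$.

Reflection at a barrier is known to be optimal in ergodic control problems with a running cost and a known drift [1, 8, 9, 20]. Our objective compares different drifts under one protocol, and the order constraint couples different trajectories, so those verification theorems do not apply. Containment has been shown to be optimal for delaying resistance in deterministic models [18], and adaptive therapy under parameter uncertainty is studied numerically in [3]. Feedbacks shared by an uncertain family of systems are considered in [2] for averaged costs. Upper bounds on the sensitivity of diffusions are found in [5, 14], whereas we need lower bounds valid for a whole class of controls.

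The proof splits the noise at the last time a contained tumour touched its threshold, in the spirit of Williams's decomposition [19]. The earlier part is shown to be positively correlated with the outcome of every order-preserving protocol. This step uses a monotonicity property modelled on Efron's theorem [4] and a Volterra estimate of Levin's type [10]. The later part is handled by an adjoint process, as in the sufficiency proof of the stochastic maximum principle.

Section 2 presents the model and the protocols. Section 3 proves the optimality of containment, and Section 4 treats two-sided controls.

## 2 Controlled growth dynamics with clinical uncertainties

Fix $\mu,x_L,\sigma>0$ and $\delta\in[-1,0]$, and set $\theta=-\delta$ and $D=\sigma^2/2$. The parameter $z$ has an arbitrary law $\rho$ on a compact interval $I=[z_-,z_+]$. We write $\mathbb E_z$ and $\mathrm{Var}_z$ for statistics with respect to $\rho$. The growth rate is
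$$
\Phi(x,z)=\frac{\mu}{2\delta}\Big(1-\Big(\frac{x}{x_L}\Big)^{\delta}\Big)+z,
$$
read as $-\frac\mu2\log(x/x_L)+z$ when $\delta=0$. For $\delta=0$ this is Gompertz growth with uncertain carrying capacity $x_Le^{2z/\mu}$. For $\delta<0$ it is von Bertalanffy growth with uncertain loss coefficient $q=\mu/(2\theta)-z$. In both cases $x\Phi(x,z)$ extends to a continuous concave function of $x\ge0$.

Under a feedback $u(x,t)$ the density of volumes solves
$$
\partial_tf=\partial_x\Big[-\big(x\Phi(x,z)+u(x,t)\big)f+\frac{\sigma^2}{2}\partial_x(x^2f)\Big]. \tag{1}
$$
The model of [13] has $u=-S^2(x)(x-x_d)/\kappa$, with $S=1$ or $S=\sqrt x$. To include pulses and memory, we work with trajectories.

### 2.1 Therapeutic protocols

Let $B$ be a Brownian motion and let $W_t=zt+\sigma B_t$ be the patient's cumulated growth input. Let $\xi$ be an independent random element, with law not depending on $z$, which carries the initial volume and any randomisation.

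A **protocol** is a family of measurable maps $F_t$ with values in $[0,\infty]$, the same for all $z$, with the following property. For every $z\in I$, the process $X_t=F_t(\xi,W|_{[0,t]})$ is càdlàg and satisfies
$$
dX_t=X_t\Phi(X_t,z)\,dt+\sigma X_t\,dB_t-dK_t,\qquad \sup_{z\in I,\ t\ge0}\mathbb EX_t^2<\infty, \tag{2}
$$
where $K$ is adapted and locally of finite variation. The protocol is

- **cytotoxic** if $K$ is nondecreasing;
- **order preserving** if every $F_t$ is *increasing*, meaning that $F_t(\xi,\omega)\le F_t(\xi,\omega')$ whenever $\omega'-\omega$ is nondecreasing.

Here $\omega,\omega'$ are continuous paths starting at $0$.

Equation (1) corresponds to $dK=-u(X,t)\,dt$. Suppose $u$ is measurable, locally bounded and locally Lipschitz in $x>0$, locally uniformly in $t$, and that (2) holds. Then the protocol is order preserving. Indeed, $\log X$ solves a scalar equation with additive input $W$, and the comparison principle applies path by path. Order is also preserved by reflecting barriers, and by pulses that apply nondecreasing maps to $X$ at times determined by $\xi$.

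The quantity of interest is $m(z,t)=\mathbb EX_t$. By the Cameron–Martin formula it is smooth in $z$, and
$$
\sigma^2\partial_zm(z,t)=\mathbb E[X_t\,\sigma B_t]. \tag{3}
$$
For every increasing square-integrable functional $F$ of $B|_{[0,t]}$ we have the Harris-type inequality [6]
$$
\mathbb E[FB_t]\ge0. \tag{4}
$$
To see this, condition on the bridge $(B_s-sB_t/t)_{s\le t}$, which makes $F$ a nondecreasing function of $B_t$.

For an order-preserving protocol, the averages $m_T(z)=\frac1T\int_0^Tm(z,t)\,dt$ are thus nondecreasing in $z$ and uniformly bounded. We call **long-run profile**, and denote by $m^\infty$, any pointwise limit of $m_{T_n}$ with $T_n\to\infty$. Such limits exist by Helly's theorem.

### 2.2 Containment and its equilibrium

Fix a threshold $b>0$. In the variable $r=\log(b/x)$, put
$$
a(r)=\Phi(be^{-r},z)-D=a_0+a_1\eta(r),\qquad \eta(r)=\frac{e^{\theta r}-1}{\theta},
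$$
where $a_0=\Phi(b,z)-D$ and $a_1=\frac\mu2(b/x_L)^\delta$, with $\eta(r)=r$ if $\theta=0$. Containment is the protocol $X^*=be^{-R}$, where
$$
dR_t=-a(R_t)\,dt-\sigma\,dB_t+dL_t,\qquad R\ge0. \tag{5}
$$
The process $L$ is continuous, starts at $0$, is nondecreasing and grows only when $R=0$. This protocol is order preserving and cytotoxic, with $K=bL$.

The invariant density of $R$ and the long-run profile are
$$
\pi(r)=\pi(0)\exp\Big(-\frac1D\int_0^ra\Big),\qquad m_b(z)=\int_0^\infty be^{-r}\pi(r)\,dr.
$$
Differentiation gives
$$
\partial_zm_b=-D^{-1}\,\mathrm{Cov}_\pi(be^{-r},r)>0. \tag{6}
$$

Our assumption on the threshold is that, at $z=z_-$,
$$
a_0>\theta\sigma^2,\qquad a_0\,(a_0-\theta\sigma^2)\ \ge\ \frac{a_1\sigma^2}{2e}. \tag{H}
$$
It then holds on all of $I$. If $\Phi(b,z_-)>0$, it holds for all small $\sigma$. In the Gompertz case, (H) says that $\log b$ is at least $e^{-1/2}\approx0.61$ standard deviations below the mean of the untreated equilibrium log-volume. It is thus enough that $b$ lies below the lower quartile of each patient's untreated equilibrium.

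We use three standard properties of (5).

- **(R1)** The equation is solvable path by path. If two solutions have the same $B$ and $R_0\le R_0'$, then $R\le R'$ and $L-L'$ is nondecreasing.
- **(R2)** The stationary solution is reversible.
- **(R3)** For the stationary solution, $L^\varepsilon_t=\frac D\varepsilon\int_0^t\mathbf 1_{\{R_s<\varepsilon\}}ds\to L_t$ as $\varepsilon\to0$, almost surely for all $t$, and in $L^2$. Almost surely, the support of $dL$ is the zero set of $R$.

## 3 Optimal damping by cytotoxic protocols

Throughout this section (H) is assumed. Fix $z$ and a protocol $X$. Let $R$ be the stationary solution of (5) driven by the same $B$, with $R_0$ independent of $(\xi,B)$. Constants $C$ are independent of time and of $z\in I$.

Let $g_t$ be the last zero of $R$ in $[0,t]$, with $g_t=0$ if there is none, and set
$$
\Lambda_t=\int_{g_t}^ta(R_s)\,ds,\qquad Q_t=R_t+\Lambda_t.
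$$
By (R2), the pair $(R_t,\Lambda_t)$ has the law of $\big(R_0,\int_0^{\tau\wedge t}a(R_s)ds\big)$, where $\tau$ is the first zero of $R$. We have $\int_0^\tau a(R_s)ds=R_0-\sigma B_\tau$ and $\mathbb E[\tau\mid R_0]\le R_0/a_0$. Wald's identities and (6) therefore give, with $\bar r=\int r\pi\,dr$,
$$
\mathbb EQ_t^2\le C,\qquad \mathbb EQ_t\to2\bar r,\qquad -\mathrm{Cov}(X_t^*,Q_t)\to\sigma^2\partial_zm_b\qquad(t\to\infty). \tag{7}
$$

### 3.1 A lower bound for the sensitivity

We first show that, for large $t$, $-\mathrm{Cov}(X_t,Q_t)$ bounds the sensitivity of every order-preserving protocol from below.

**Lemma 3.1.** *Let $0<s<t$ and let $F$ be an increasing functional of $(\xi,B|_{[0,t]})$. There is a $\sigma$-field $\mathcal G_s$, independent of $R_s$ and containing the increments of $B$ on $[s,t]$, such that $F=\hat F(R_s)$ almost surely for a $\mathcal G_s$-measurable random nonincreasing function $\hat F$.*

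*Proof.* For $0\le\tau\le s$ put $\hat R_\tau=R_{s-\tau}$ and $\hat L_\tau=L_s-L_{s-\tau}$. By (R2) and (R3), the pair $(\hat R,\hat L)$ solves (5) with a Brownian motion $\hat B$ independent of $\hat R_0=R_s$. Combining the forward and reversed equations gives
$$
\sigma(B_s-B_{s-\tau})=-\sigma\hat B_\tau+2\Big(\hat L_\tau-\int_0^\tau a(\hat R_y)\,dy\Big).
$$
Keep $\hat B$ fixed and raise $\hat R_0$. By (R1) and the monotonicity of $a$, no increment of the right-hand side increases. Hence no increment of $B$ on $[0,s]$ increases. It remains to let $\mathcal G_s$ be generated by $\xi$, $\hat B$ and the increments of $B$ on $[s,t]$. ∎

Next, let $\phi$ be the continuous solution of the Volterra equation
$$
\pi(0)\phi(v)+\frac1D\int_0^v\pi(y)\big(a(v)-a(y)\big)\phi(v-y)\,dy=\pi(v),\qquad v\ge0. \tag{8}
$$

**Lemma 3.2.** *With $\lambda=a_0/D-\theta>0$, we have $|\phi(v)|\le e^{-\lambda v}$. Moreover*
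$$
\big|(a(v)-a(y))\,\phi(v-y)\big|\le a(y),\qquad 0\le y\le v. \tag{9}
$$

*Proof.* Note that $a(v)-a(y)=a_1e^{\theta y}\eta(v-y)$. Set
$$
\psi(v)=e^{\lambda v}\phi(v),\quad \gamma=\frac{a_1\eta}{D},\quad k(v)=\frac{\pi(v)}{\pi(0)}e^{a_0v/D},\quad k_0(v)=e^{-\theta v}k(v).
$$
Then $\gamma\ge0$, and both $k$ and $k_0$ are positive and decrease from the value $1$. Equation (8) becomes $\psi+k*(\gamma\psi)=k_0$, so that
$$
\psi'=-\gamma\psi+|k'|*(\gamma\psi)+k_0'.
$$
For the positive and negative parts we obtain, almost everywhere,
$$
\big(\psi^\pm+k*(\gamma\psi^\pm)\big)'=\pm\mathbf 1_{\{\pm\psi>0\}}\big(|k'|*(\gamma\psi)+k_0'\big)-|k'|*(\gamma\psi^\pm)\le(k_0')^\pm .
$$
Since $\psi(0)=1$, $(k_0')^+=0$ and $\int(k_0')^-\le1$, it follows that $|\psi|\le1$.

Now $\eta(s)\le e^{\theta s}\min\{s,1/\theta\}$, with $1/0=\infty$, and $\lambda-\theta=(a_0-\theta\sigma^2)/D>0$. By (H),
$$
a_1\eta(s)|\phi(s)|\le\min\Big\{\frac{a_1D}{e\,(a_0-\theta\sigma^2)},\frac{a_1}{\theta}\Big\}\le\min\Big\{a_0,\frac{a_1}\theta\Big\}\le e^{-\theta y}a(y).
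$$
For $\theta>0$ the last step holds because $e^{-\theta y}a(y)$ is a convex combination of $a_0$ and $a_1/\theta$. For $\theta=0$ it holds because $a\ge a_0$. Taking $s=v-y$ proves (9). ∎

**Proposition 3.3.** *Every order-preserving protocol satisfies*
$$
\sigma^2\partial_zm(z,t)\ \ge\ -\mathrm{Cov}(X_t,Q_t)-C\,\|e^{-\lambda L_t}\|_{L^2},
$$
*and the last term tends to $0$ as $t\to\infty$.*

*Proof.* Fix $t$ and write $g=g_t$.

*Step 1: a backward path.* Solve, backwards from $V_t=0$, the reflected equation
$$
V_s=\int_s^ta(V_y)\,dy+\sigma(B_t-B_s)+\ell_s,\qquad V_s\ge0.
$$
Here $\ell_t=0$, and $\ell$ grows as $s$ decreases, only when $V=0$. If $V$ blows up, set $V=\infty$ at that time and at all earlier ones. The variable $V_s$ depends only on the increments of $B$ on $[s,t]$.

While finite, $w=V-R$ satisfies
$$
w_s=-R_t+\int_s^t\big(a(V_y)-a(R_y)\big)dy+\ell_s+L_t-L_s .
$$
On $[g,t]$ the process $L$ is constant, and so is $\ell$ on any interval where $w>0$. Gronwall's lemma gives $w\le0$ on $[g,t]$.

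If $g>0$, then $R_g=0$ and hence $w_g=0$. Since $a$ is increasing, variation of constants gives $w_s\ge L_g-L_s$ for $s<g$. This is positive by (R3), because $g<t$ almost surely. Thus $\ell$ is constant on $[0,g]$, and
$$
\{s:R_s<V_s\}=[0,g),\qquad -dw_s=\big(a(V_s)-a(R_s)\big)ds+dL_s\quad\text{on }[0,g]\cap\{w<\infty\}. \tag{10}
$$
In all cases $w_0^+\ge L_t$.

*Step 2: a variable positively correlated with increasing functionals.* Define
$$
\beta(y,v)=a(y)+\big(a(v)-a(y)\big)\phi(v-y),\qquad J(r,v)=\frac{\mathbf 1_{\{r<v\}}}{D\pi(r)}\int_r^v\pi(y)\beta(y,v)\,dy .
$$
For $v=\infty$ we use the conventions $\beta(y,\infty)=a(y)$ and $\phi(\infty)=0$. By (9), $0\le\beta(y,v)\le2a(y)$. Since $D\pi'=-a\pi$, this gives $0\le J\le2$, while (8) gives
$$
J(0,v)=1-\phi(v). \tag{11}
$$

Put $J_\varepsilon=\min\{1,r/\varepsilon\}J$. The function $r\mapsto\pi(r)J_\varepsilon(r,v)$ is nonnegative, has an integrable derivative, and vanishes at $0$ and at infinity. Therefore $\int\hat F\,\partial_r(\pi J_\varepsilon)\,dr\ge0$ for every bounded nonincreasing $\hat F$. Moreover
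$$
\frac D\pi\,\partial_r(\pi J_\varepsilon)=\frac D\varepsilon\mathbf 1_{\{r<\varepsilon\}}J-\min\{1,r/\varepsilon\}\,\beta\,\mathbf 1_{\{r<v\}}.
$$

Let $F$ be bounded and increasing. Apply Lemma 3.1, conditioning on $\mathcal G_s$, with respect to which $V_s$ is measurable. Integrating in $s$ gives
$$
\mathbb E\Big[F\Big(\int_0^tJ(R_s,V_s)\,dL_s^\varepsilon-\int_0^g\min\{1,R_s/\varepsilon\}\beta(R_s,V_s)\,ds\Big)\Big]\ge0 .
$$
The function $s\mapsto J(R_s,V_s)$ is bounded, and it is continuous except possibly at the blow-up time. The measure $dL$ has no atoms. By (R3), the inner bracket converges almost surely to
$$
\Xi=\int_0^tJ(0,V_s)\,dL_s-\int_0^g\beta(R_s,V_s)\,ds .
$$
It also converges in $L^2$, since its absolute value is at most $2L^\varepsilon_t+2\int_0^ta(R_s)ds$. Hence $\mathbb E[F\Xi]\ge0$. Choosing $F=X_t\wedge n-\mathbb E(X_t\wedge n)$ and letting $n\to\infty$ yields
$$
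\mathrm{Cov}(X_t,\Xi)\ge0. \tag{12}
$$

*Step 3: decomposition of the noise.* Let $\Psi(v)=\int_0^v\phi$. On the support of $dL$ we have $V=w$. By (10), (11) and the chain rule,
$$
\Xi=L_t-\int_0^ga(R_s)\,ds-\Psi(w_0^+).
$$
Together with (5), this gives the exact identity
$$
\sigma B_t=\Xi+\Psi(w_0^+)+R_0-Q_t .
$$
Take the covariance with $X_t$, and use (3), (12) and the independence of $X_t$ and $R_0$. The stated inequality follows, because $|\Psi(w_0^+)-\Psi(\infty)|\le\lambda^{-1}e^{-\lambda L_t}$. Finally, $L_t\ge a_0t+\sigma B_t-R_0\to\infty$ almost surely. ∎

### 3.2 Comparison with the contained tumour

We now use the sign of the therapy. Let $\mathcal AU=(DU'-aU)'$.

**Lemma 3.4.** *There are a number $c=c(z)$, continuous in $z$, and smooth functions $U_0,U_1$ on $[0,\infty)$ such that*
$$
\mathcal AU_1=-be^{-r},\qquad \mathcal AU_0=be^{-r}(c-r)-aU_1,\qquad U_1(0)=U_0(0)=U_0'(0)=0.
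$$
*For $r>0$ they satisfy $0<U_1\le m_b/a$ and $0\le U_0\le C(1+r)$.*

*Proof.* For a function $N$ with $\int\pi N=0$, set
$$
\mathcal TN(r)=\frac1{D\pi(r)}\int_0^r\pi N=-\frac1{D\pi(r)}\int_r^\infty\pi N .
$$
Then $D(\mathcal TN)'-a\,\mathcal TN=N$. If $N$ changes sign once, from positive to negative, then $\mathcal TN>0$ on $(0,\infty)$.

Let $n=m_b-be^{-r}$ and $U_1=\mathcal T(-n)$. This function is positive on $(0,\infty)$. The bound $U_1\le m_b/a$ follows from
$$
\pi(r+y)\le\pi(r)e^{-a(r)y/D}. \tag{13}
$$

We claim that $e^rU_1$ is nondecreasing. Since $D(U_1'+U_1)=(a+D)U_1-n$, it suffices to show that
$$
\Gamma=D\pi\Big(U_1-\frac n{a+D}\Big)
$$
is nonnegative. We have $\Gamma(\infty)=0$ and
$$
\Gamma'=\frac{D\pi}{(a+D)^2}\big(a'n-m_b(a+D)\big).
$$
Here $n\le m_b(1-e^{-r})$, because $m_b\le b$. Also $a'(r)(1-e^{-r})\le a_1\eta(r)\le a(r)$, because $\theta\le1$. Thus $\Gamma'\le0$, which proves the claim.

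Now define
$$
N(r)=\int_0^r\big(be^{-y}(c-y)-a(y)U_1(y)\big)dy,
$$
where $c$ is the unique number for which $\int\pi N=0$. It is continuous in $z$ by dominated convergence. By the claim, $e^rN'=b(c-r)-a\,e^rU_1$ is strictly decreasing. Since $N(0)=0$ and $N$ has mean zero, $N$ is first positive and then negative. Hence $U_0=\mathcal TN\ge0$, and $U_0'(0)=N(0)/D=0$. The upper bound follows from (13) and $|N|\le C(1+r)$. ∎

**Proposition 3.5.** *Every cytotoxic protocol satisfies, for all $T>0$,*
$$
\int_0^T\mathbb E\big[(X_t-X_t^*)(c-Q_t)\big]dt\ \ge\ -C .
$$

*Proof.* Set $P_t=\Lambda_tU_1(R_t)+U_0(R_t)$. This process is continuous and nonnegative, and it vanishes when $R_t=0$.

We use the balayage formula [16, Ch. VI, §4]. It states that $A_{g_t}Y_t=\int_0^tA_{g_s}dY_s$ when $Y$ is a continuous semimartingale with last zeros $g_t$ and $A$ is continuous and adapted with $A_0=0$. Taking $Y=U_1(R)$ and $A=\int_0^\cdot a(R_s)ds$ gives
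$$
d\big(\Lambda U_1(R)\big)=a(R)U_1(R)\,dt+\Lambda\,dU_1(R).
$$
In Itô's formula for $P$ the terms in $dL$ vanish, since $\Lambda\,dL=0$ and $U_0'(0)=0$. By Lemma 3.4,
$$
dP=\big(a'(R)P+X^*(c-Q)\big)dt-\sigma\big(\Lambda U_1'(R)+U_0'(R)\big)dB. \tag{14}
$$

In the ratio $Z=X/X^*$ the noise cancels:
$$
dZ=\frac{X\Phi(X,z)-X\Phi(X^*,z)}{X^*}\,dt+Z\,dL-\frac{dK}{X^*}.
$$
The function $x\mapsto x\Phi(x,z)-x\Phi(X^*,z)$ is concave. It vanishes at $X^*$, where its slope is $-a'(R)$. Since $dK\ge0$, we get
$$
dZ\le-a'(R)(Z-1)\,dt+Z\,dL. \tag{15}
$$

Combine (14) and (15), using $P\ge0$ and $P\,dL=0$. This gives
$$
P_t(Z_t-1)\le P_0(Z_0-1)+\int_0^t(X_s-X_s^*)(c-Q_s)\,ds+\mathcal M_t,
$$
where $\mathcal M$ is a local martingale starting at $0$.

The left-hand side is at least $-P_t$. The variable $\sup_{t\le T}P_t$ is integrable, because $\sup_{t\le T}R_t\le R_0+2\sigma\sup_{t\le T}|B_t|$ and $\Lambda_t\le\int_0^Ta(R_s)ds$. Also $\mathbb E[P_0Z_0]\le C$, by independence and because $\pi$ has Gaussian or lighter tails. With (2) and (7), it follows that $\mathcal M$ is bounded below on $[0,T]$ by an integrable variable. Hence $\mathbb E\mathcal M_T\le0$ by Fatou's lemma. Taking expectations and using $\mathbb EP_T\le C$ completes the proof. ∎

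### 3.3 Optimality of containment

**Theorem 3.6.** *Let $\delta\in[-1,0]$ and let $b$ satisfy* (H). *There is a continuous function $\chi>0$ on $I$ such that*
$$
z\mapsto\chi(z)\big(m^\infty(z)-m_b(z)\big)\quad\text{is nondecreasing}
$$
*for every long-run profile $m^\infty$ of every cytotoxic order-preserving protocol.*

*Consequently, let $\rho$ be any law on $I$ and suppose that $\mathbb E_zm^\infty=\mathbb E_zm_b$. Then*
$$
\mathbb E_z\,\varphi(m^\infty)\ge\mathbb E_z\,\varphi(m_b)\quad\text{for every convex }\varphi:\mathbb R\to\mathbb R, \tag{16}
$$
$$
\mathrm{Var}_z(m^\infty)\ge\mathrm{Var}_z(m_b)+\mathbb E_z\big[(m^\infty-m_b)^2\big]. \tag{17}
$$

*Proof.* Since $\mathbb EX_t^*=m_b(z)$,
$$
-\mathrm{Cov}(X_t,Q_t)=-\mathrm{Cov}(X_t^*,Q_t)+\mathbb E\big[(X_t-X_t^*)(c-Q_t)\big]+(\mathbb EQ_t-c)\big(m(z,t)-m_b(z)\big).
$$
Insert this in Proposition 3.3 and average over $[0,T]$. By (7) and Proposition 3.5,
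$$
\partial_z(m_T-m_b)\ge\nu(z)(m_T-m_b)-\varepsilon_T(z),\qquad \nu=\frac{2\bar r-c}{\sigma^2},
$$
where $\varepsilon_T$ is uniformly bounded for $T\ge1$ and tends to $0$ pointwise. Multiply by $\chi(z)=\exp(-\int_{z_-}^z\nu)$, integrate between two points of $I$, and let $T=T_n\to\infty$. This proves the first assertion.

In particular, there is $z_0\in I$ such that $\Delta=m^\infty-m_b$ is nonpositive for $z<z_0$ and nonnegative for $z>z_0$. By (6), $m_b$ is increasing. If $\mathbb E_z\Delta=0$, then for every nondecreasing function $\zeta$,
$$
\mathbb E_z[\Delta\,\zeta(m_b)]=\mathbb E_z\big[\Delta\,\big(\zeta(m_b)-\zeta(m_b(z_0))\big)\big]\ge0 .
$$
Taking $\zeta$ to be the right derivative of $\varphi$ gives (16). Taking the identity gives $\mathrm{Cov}_z(\Delta,m_b)\ge0$, which is (17). ∎

**Corollary 3.7.** *Suppose $\mathbb E_zm_b=x_d$ for a threshold $b$ satisfying* (H). *Among cytotoxic order-preserving protocols with $\mathbb E_zm^\infty=x_d$, the minimum of $\mathrm{Var}_z(m^\infty)$ equals $\mathrm{Var}_z(m_b)$. It is positive unless $\rho$ is a Dirac mass.*

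*If $\Phi(x_d,z_-)>0$, such a threshold exists for all small $\sigma$, and the minimum is*
$$
\frac{\sigma^4x_d^2}{4}\,\mathrm{Var}_z\Big(\frac1{\Phi(x_d,z)}\Big)+O(\sigma^6).
$$

*Proof.* The first part follows from (17) and (6). For the second, substitute $r=Ds$ in the integrals defining $m_b$. This gives
$$
m_b(z)=b\Big(1-\frac{D}{\Phi(b,z)}+O(D^2)\Big),
$$
uniformly for $z\in I$ and $b$ near $x_d$. Thus $\mathbb E_zm_b=x_d$ has a solution $b=x_d+O(D)$. It satisfies (H) for small $\sigma$, and the expansion follows. ∎

**Remark 1.** The optimum is a limit of selective controls of the type introduced in [13]. For $u=-(x-b)^+/\kappa$, the explicit equilibrium of (1) converges to that of containment as $\kappa\to0$, and so does its mean.

**Remark 2.** Order preservation cannot be dropped. Suppose $x_d$ is below every untreated equilibrium mean, and define $b(z)$ by $m_{b(z)}(z)=x_d$. On $[n,n+1)$, contain the tumour at $b(\hat z_n)$, where $\hat z_n$ is the projection of $W_n/n$ onto $I$. Since $\hat z_n\to z$ almost surely, comparison with the thresholds $b(z)\pm\varepsilon$ gives $m^\infty\equiv x_d$. This cytotoxic protocol holds faster tumours at lower thresholds. Corollary 3.7 shows that some reversal of order is necessary to go below the floor.

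## 4 The cost of damping by two-sided protocols

We now let $dK$ have either sign, and (H) is no longer needed. The distance from the target and the $L^1$ cost are
$$
G=\sup_{z\in I}\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E(X_t-x_d)^2dt,\qquad C_1=\sup_{z\in I}\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|dK_t|.
$$
When $dK=-u_t\,dt$, the $L^2$ cost is defined by
$$
C_2^2=\sup_{z\in I}\limsup_{T\to\infty}\frac1T\int_0^T\mathbb Eu_t^2\,dt.
$$

**Theorem 4.1.** *Let $p\in\{1,2\}$, $\gamma_1=1/6$ and $\gamma_2=4/9$. There is a constant $M$, depending only on $\mu,\delta,x_L,I$ and $x_d$, with the following property. Every long-run profile of an order-preserving protocol with $G<x_d^2/4$ and $C_p<\infty$ satisfies*
$$
\sqrt{\mathrm{Var}_z(m^\infty)}\ \ge\ \gamma_p\,\frac{\sigma^2\,(x_d-2\sqrt G)^3}{(C_p+M)^2}\,\sqrt{\mathrm{Var}_z(z)} . \tag{18}
$$
*If $\rho$ is not a Dirac mass, there are order-preserving protocols with $G\to0$ and $C_p\to\infty$ for which the ratio of the two sides tends to $1$.*

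The proof occupies the rest of the section. Write $\hat x=x_d-2\sqrt G$, and let $\langle\cdot\rangle_T$ denote expectation followed by averaging over $[0,T]$. Since $|x\Phi(x,z)|^{3/2}\le C(1+(x-x_d)^2)$, we can fix $M>0$ such that
$$
\limsup_{T\to\infty}\,\langle|X\Phi(X,z)|^{3/2}\rangle_T^{2/3}\le M/2 .
$$
For (18) it suffices to prove, for each $z$,
$$
\liminf_{T\to\infty}\partial_zm_T\ \ge\ \frac{\gamma_p\sigma^2\hat x^3}{(C_p+M)^2}. \tag{19}
$$
Indeed, $\partial_zm_T\ge0$, so Fatou's lemma transfers (19) to the difference quotients of $m^\infty$. We then express each variance as half the mean square difference of two independent copies.

Extend $B$ to negative times, independently of $\xi$. Let $\tau_t$ be an integrable stopping time of the reversed motion $\check B_s=B_t-B_{t-s}$, and set $Y_t=\sigma\check B_{\tau_t}$. Optional stopping gives $\mathbb E[X_t\check B_{\tau_t}]=\mathbb E[X_t\check B_{\tau_t\wedge t}]$. The strong Markov property and (4) give $\mathbb E[X_t(\check B_t-\check B_{\tau_t\wedge t})]\ge0$. By (3),
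$$
\sigma^2\partial_zm(z,t)\ge\mathbb E[X_tY_t].
$$

Suppose that $P$ is a continuous, adapted and stationary process, bounded or Gaussian, with $dP=-Y\,dt+\sigma H\,dB$ and $H$ bounded. Itô's formula for $XP$ and (2) then yield
$$
\sigma^2\partial_zm_T\ge\sigma^2\langle XH\rangle_T+\langle PX\Phi(X,z)\rangle_T-\frac1T\,\mathbb E\int_0^TP\,dK-O(1/T). \tag{20}
$$

### 4.1 The case $p=2$

Take $\tau_t=h$ constant and
$$
P_t=\sigma\int_{t-h}^t(h-t+s)\,dB_s.
$$
Then $H=h$, $\|P_t\|_{L^2}^2=\sigma^2h^3/3$ and $\|P_t\|_{L^3}\le2\|P_t\|_{L^2}$. Hölder's inequality in (20) gives
$$
\sigma^2\liminf_{T\to\infty}\partial_zm_T\ge\sigma^2h\hat x-\frac{\sigma h^{3/2}}{\sqrt3}(C_2+M).
$$
The choice $h=4\sigma^2\hat x^2/(3(C_2+M)^2)$ proves (19).

For sharpness, consider the protocol with memory
$$
X_t=x_d\exp\Big(\int_0^t\Big(1-\frac{t-s}h\Big)_+^2dW_s\Big),
$$
where the integral is defined pathwise by integration by parts. It is order preserving because the kernel is nonnegative. Its control is
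$$
u_t=X_t\Big(D+z-\Phi(X_t,z)-\frac2h\int_0^t\Big(1-\frac{t-s}h\Big)_+dW_s\Big).
$$
For $t\ge h$ we have $m(z,t)=x_d\exp(zh/3+\sigma^2h/10)$. As $h\to0$,
$$
G\to0,\qquad C_2^2\sim\frac{4\sigma^2x_d^2}{3h},\qquad \partial_zm^\infty\sim\frac{x_dh}3\quad\text{uniformly on }I.
$$
Thus $C_2^2\,\partial_zm^\infty\to\frac49\sigma^2x_d^3$, as required.

### 4.2 The case $p=1$

Let $\tau_t$ be the least $\tau$ such that $\sigma B$ has oscillation $h$ on $[t-\tau,t]$. This is the inverse range time of Brownian motion [7], and it is integrable. The process $Y$ is stationary and adapted.

Its dynamics follow the alternating drawdowns and drawups used in the theory of truncated variation [11]. If $Y_t>0$, the window $[t-\tau_t,t]$ starts at its minimum, and $h-Y_t$ is the distance of $\sigma B_t$ below the maximum of the window. As time advances, this maximum follows the running maximum until the drawdown reaches $h$. Thus $Y$ moves as $\sigma B$ reflected at $h$ until it reaches $0$, and then it jumps to $-h$. The behaviour for $Y<0$ is symmetric.

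The function $y\mapsto y^4/12-h^2y^2/4+h^3|y|/6$ vanishes at $0$ and $\pm h$, and has zero derivative at $\pm h$. Itô's formula and stationarity therefore give $\mathbb EY_t^2=h^2/2$. Now put
$$
P_t=\frac1{\sigma^2}\Big(h^2Y_t-\frac{Y_t^3}3-\frac{h^3}3\,\mathrm{sign}\,Y_t\Big).
$$
As a function of $Y_t$, this takes equal values on the two sides of each jump and has zero derivative at $\pm h$. Hence $P$ is continuous, and
$$
dP=-Y\,dt+\sigma H\,dB,\qquad \sigma^2H=h^2-Y^2\in[0,h^2],\qquad |P|\le\frac{h^3}{3\sigma^2}.
$$
We have $\liminf_T\sigma^2\langle XH\rangle_T\ge x_dh^2/2-h^2\sqrt G=h^2\hat x/2$. So (20) gives
$$
\sigma^2\liminf_{T\to\infty}\partial_zm_T\ge\frac{h^2\hat x}2-\frac{h^3}{3\sigma^2}(C_1+M).
$$
The choice $h=\sigma^2\hat x/(C_1+M)$ proves (19).

For sharpness, reflect $\log X$ at the two levels $\log x_d\pm h/2$. The invariant density of $\log X$ is $h^{-1}(1+O(h))$, so each barrier acts on $\log X$ at mean rate $(D/h)(1+O(h))$. As $h\to0$,
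$$
G\to0,\qquad C_1\sim\frac{\sigma^2x_d}h,\qquad \partial_zm^\infty=\frac{\mathrm{Cov}(X,\log X)}D\sim\frac{x_dh^2}{6\sigma^2}\quad\text{uniformly on }I.
$$
Thus $C_1^2\,\partial_zm^\infty\to\frac16\sigma^2x_d^3$, and Theorem 4.1 is proved. ∎

**Remark 3.** For the feedback $u=-(x-x_d)/\kappa$ of [13], Laplace's method applied to the equilibrium of (1) gives $\partial_zm^\infty\sim\kappa x_d$ and $C_2^2\sim\sigma^2x_d^2/(2\kappa)$. This corresponds to the constant $1/2$ in (18). The instantaneous control is therefore asymptotically within a factor $9/8$ of the best order-preserving protocol.

## Conclusions

We have identified the limits of uncertainty damping by order-preserving therapies when the uncertain parameter enters the growth rate additively. Under (H), no cytotoxic schedule of this class gives a less dispersed outcome than containment with the same cohort mean. Going below that floor requires either adding tumour mass or reversing the order between growth and outcome. For the first option we found the asymptotically exact $L^1$ and $L^2$ costs. These bounds concern variability between patients, and so complement the limits on intrinsic fluctuations known in molecular biology [12].

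We do not know whether the margin in (H) can be reduced to $a_0>0$. The results do not cover non-additive parameters, the Boltzmann-type model before the quasi-invariant limit, or on–off rules with hysteresis, which need not preserve order.
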